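# Strategyproof Linear Regression with Private Features

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a regression model is used to make decisions about the people who supplied its data, they have a reason to distort the data. A *strategyproof* mechanism removes this reason. Perote and Perote-Peña [15] showed that resistant lines are strategyproof. Dekel et al. [5] did the same for empirical risk minimization with the $L_1$ loss ($L_1$-ERM), and Chen, Podimata and Shah [3] added weights and regularizers (see also [2]). Recently, Huang et al. [10] proved that with $d$ coefficients, the best approximation to the least-squares optimum that a deterministic strategyproof mechanism can guarantee is $d+1$.

Chen, Podimata and Shah [3] sort this literature by what agents can manipulate, what they want, and what guarantee is offered. On the first count, all the results above assume that features are public and only labels are private. Work on manipulable features, such as strategic classification [7], concerns agents who want a favorable decision and pay a cost for moving. Yet a survey respondent can misstate her age as easily as her income, and by posing as a point of high leverage she can control the $L_1$-ERM line.

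In this paper, each agent can misreport her entire data point. As in [3], there are no payments, and truthfulness must be optimal for all single-peaked preferences. We ask on which feature spaces learning is still possible.

**Our contributions.** We answer this question for every feature space without parallel vectors, which covers every model with an intercept. The dividing line is *unimodularity*: after rescaling and a change of coordinates, the possible feature vectors must form a totally unimodular matrix.

- On a unimodular space, a weighted $L_1$-ERM is strategyproof and consistent, and its approximation ratio for the squared loss is bounded independently of the number of agents $n$. If no rescaling is needed, the ratio is at most $d+1$, matching the optimal guarantee for public features [10].
- On every other space, no strategyproof mechanism, even a randomized one, is consistent across all linear models with finitely supported features and standard Gaussian noise.
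- On every other space, the best ratio of a deterministic strategyproof mechanism tends to infinity with $n$. It is $\Omega(n/d)$ if the mechanism is also anonymous.

For example, a line can be learned truthfully if its private covariate takes three values, but not if it takes four. An additive model can be learned truthfully with two private categorical attributes, however many levels they have, but not with three binary ones.

## 2 Model

The *feature space* $X\subseteq\mathbb R^d\setminus\{0\}$ is public. It spans $\mathbb R^d$, and no two of its vectors are parallel. Each agent $i\in[n]$ has a private *type* $(x_i,y_i)\in X\times\mathbb R$ and may report any type. A mechanism maps the reports, measurably and possibly at random, to a vector $\beta\in\mathbb R^d$. It is *anonymous* if it ignores the order of the reports. The outcome for agent $i$ is the prediction $x_i^T\beta$ at her true features.

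A mechanism is *strategyproof* if, whatever the others report, the truth is optimal for every single-peaked preference with peak $y_i$. For lotteries, this means every bounded single-peaked utility. Equivalently:

> **(SP)** For every interval $I\ni y_i$, truthful reporting maximizes $\Pr[x_i^T\beta\in I]$.

For a deterministic mechanism, (SP) says that the truthful outcome lies between $y_i$ and any outcome obtainable by lying. Lotteries over such mechanisms also satisfy (SP). By switching reports one at a time, (SP) extends to any group of agents who share a type.

A deterministic mechanism has *ratio* $\rho$ if on every profile its squared loss $\sum_i(y_i-x_i^T\beta)^2$ is at most $\rho$ times the minimum. In a *Gaussian model*, $x$ has a finitely supported distribution whose support spans $\mathbb R^d$, and $y=x^T\beta^*+\mathcal N(0,1)$. A sequence of mechanisms, one for each $n$, is *consistent* if in every Gaussian model its output on $n$ independent samples converges to $\beta^*$ in probability.

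**Definition 1** (Unimodular Feature Space). $X$ is *unimodular* if there are weights $w:X\to(0,\infty)$ such that $|\det(w(a_1)a_1,\dots,w(a_d)a_d)|$ is the same for all bases $a_1,\dots,a_d$ in $X$.

In the coordinates of one rescaled basis, the vectors $w(a)a$ then form a totally unimodular matrix. In particular, $X$ is finite.

## 3 Strategyproof Regression with Private Features

**Theorem 1.** *The following are equivalent.*

1. *$X$ is unimodular.*
2. *There is a consistent sequence of strategyproof mechanisms, possibly randomized.*
3. *There are deterministic strategyproof mechanisms for all $n$ whose ratios are bounded independently of $n$.*

This follows from Theorems 2, 3 and 4 below. The link between the two directions is a classical fact about matroids.

**Lemma 1.** *$X$ fails to be unimodular if and only if it contains $d-2$ independent vectors, and four more that are nonzero and pairwise nonparallel modulo their span.*

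*Proof.* The condition says that the matroid of some finite subset of $X$ has a $U_{2,4}$ minor. We use three known facts [16, 1] (see [14, Chapter 6]):

- A matroid is binary if and only if it has no such minor.
- A matroid has a totally unimodular representation if and only if it is binary and representable over $\mathbb R$.
- The real representation of a binary matroid is unique up to row operations and column scaling.

These prove the lemma for finite $X$. An infinite $X$ is not unimodular, and it contains the minor because a simple binary matroid of rank at most $d$ has fewer than $2^d$ elements. ∎

**Examples.** For simple regression, $x=(1,t)$, Lemma 1 allows at most three values of $t$. For $t_1<t_2<t_3$, the weights are $t_3-t_2$, $t_3-t_1$ and $t_2-t_1$.

Paired comparisons and additive two-factor models are unimodular with $w\equiv1$. Their features come from incidence matrices of directed and bipartite graphs, respectively.

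Three binary attributes, $X=\{1\}\times\{0,1\}^3$, are not unimodular. The map $(1,t_1,t_2,t_3)\mapsto(t_1-t_2,t_3)$ kills two of these vectors and sends four others to $(1,0)$, $(0,1)$, $(1,1)$ and $(-1,1)$.

### 3.1 Weighted $L_1$-ERM

**Theorem 2.** *Let $X$ be unimodular with weights $w$. Given reports $(x_i,y_i)$, let*
$$r(\beta)=\sum_{i\in[n]} w(x_i)\,|y_i-x_i^T\beta|,\qquad h(\beta)=\sum_{a\in X}\big(w(a)\,a^T\beta\big)^2 .$$
*The mechanism that minimizes $r$, breaking ties by minimizing $h$, is anonymous, strategyproof and consistent. It has ratio $(d+1)(\max w/\min w)^2$.*

The mechanism belongs to the family of [5, 3], and for paired comparisons the $L_1$ objective is studied in [13, 4]. What is new is that it withstands false features. The exchange step below is familiar from separable convex optimization [8].

*Proof.* Since $h$ is strictly convex and coercive, the output is unique. Multiply each type $(x,y)$ by $w(x)$ and change coordinates, so that $w\equiv1$ and $X$ is totally unimodular. This accounts for the factor $(\max w/\min w)^2$. We use the theorem of Hoffman and Kruskal [9]: a polytope with a totally unimodular constraint matrix and integer bounds has integer vertices.

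*Strategyproofness.* Suppose an agent of type $(x,y)$ obtains $\beta$ truthfully and $\beta'$ by reporting $(x',y')$, in violation of (SP). By symmetry, assume $x^T\beta<y$ and $x^T\beta<x^T\beta'$.

Consider the polytope of all $p$ such that $a^Tp$ lies between $0$ and $\operatorname{sign}(a^T(\beta'-\beta))$ for every $a\in X$. It contains a positive multiple of $\beta'-\beta$. Hence it has a vertex $p$ with $x^Tp>0$, and by integrality $x^Tp=1$.

For small $\epsilon>0$, put $\gamma=\beta+\epsilon p$ and $\gamma'=\beta'-\epsilon p$. For each $a\in X$, the numbers $a^T\gamma$ and $a^T\gamma'$ lie between $a^T\beta$ and $a^T\beta'$ and have the same sum. So for every convex $\phi$,
$$\phi(a^T\gamma)+\phi(a^T\gamma')\le\phi(a^T\beta)+\phi(a^T\beta').$$
This applies to every other agent's loss. It also applies to every term of $h$, strictly for $a=x$. For the agent herself, since $|x'^Tp|\le1$,
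$$|y-x^T\gamma|=|y-x^T\beta|-\epsilon,\qquad |y'-x'^T\gamma'|\le|y'-x'^T\beta'|+\epsilon .$$
Writing $r'$ for the risk after the lie, we get $r(\gamma)+r'(\gamma')\le r(\beta)+r'(\beta')$. Thus $\gamma$ minimizes $r$ and $\gamma'$ minimizes $r'$. But $h(\gamma)+h(\gamma')<h(\beta)+h(\beta')$, contradicting the tie-breaking rule.

*Ratio.* Let $z$ be the residual vector of the output and $z^*$ that of any other fit. By optimality, some $s\in[-1,1]^n$ satisfies $\sum_i s_ix_i=0$ and $s_iz_i=|z_i|$ for all $i$. By integrality we may take $s\in\{0,\pm1\}^n$.

Choose a minimal nonempty subset $C$ of the support of $s$ on which the vectors $s_ix_i$ have a positive linear dependence. These vectors are minimally dependent, so $|C|\le d+1$. By Cramer's rule and total unimodularity, the coefficients are equal, so $\sum_{i\in C}s_ix_i=0$. Removing $C$ and repeating partitions the support into such sets. On each of them,
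$$\|z_C\|_2\le\|z_C\|_1=\sum_{i\in C}s_iz_i=\sum_{i\in C}s_iz_i^*\le\sqrt{d+1}\,\|z^*_C\|_2 .$$
Square and sum, noting that $z$ vanishes off the support of $s$.

*Consistency.* In a Gaussian model, the convex functions $r/n$ converge almost surely, uniformly on compact sets, to a function whose unique minimizer is $\beta^*$. So their minimizers converge to $\beta^*$. ∎

The factor $d+1$ cannot be improved in general. The public-feature lower bound of [10] uses the totally unimodular design $\{e_1,\dots,e_d,-\mathbf 1\}$.

### 3.2 Swing voters

From now on, $X$ is not unimodular. Order the four vectors of Lemma 1 by their direction in the quotient plane. Take the first and third, followed by the $d-2$ independent vectors, as the basis $e_1,\dots,e_d$. Up to nonzero scalars, the predictions at the remaining two vectors are
$$\ell_\pm(\beta)=\beta_2\pm\alpha_\pm\beta_1+\sum_{j\ge3}g_j^\pm\beta_j,\qquad \alpha_\pm>0 .$$
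Let $\kappa=\max_\pm\sum_j|g_j^\pm|$ and $K=8(1+\kappa)/\min(\alpha_+,\alpha_-)$. Given $b\ge1$, fix $L\ge b$ such that $|\ell_\pm(\beta)-\beta_2|\le L$ whenever $|\beta_1|\le b$ and $|\beta_j|\le1$ for all $j\ge3$.

We name a type $(x,y)$ by an equation equivalent to $x^T\beta=y$:
$$\mathsf E=[\beta_1=b],\quad \mathsf W=[\beta_1=-b],\quad \mathsf N=[\beta_2=6L],\quad \mathsf S=[\beta_2=0],$$
$$\mathsf U_\pm=[\ell_\pm=4L],\qquad \mathsf D_\pm=[\ell_\pm=2L].$$
Consider two agents. Agent $B$ reports $u\in\{\mathsf E,\mathsf W,\mathsf N,\mathsf U_+,\mathsf U_-\}$, and agent $C$ reports $v\in\{\mathsf S,\mathsf N,\mathsf D_+,\mathsf D_-\}$. The next lemma drives both impossibility results. It says that if $C$ is a swing voter for $\beta_2$, then $B$ has at most about three times her influence on $\beta_1$.

**Lemma 2.** *Let $0\le\epsilon\le1$. Consider a sequence of randomized strategyproof mechanisms $\beta(u,v)$ on these reports. Suppose that for all $u,v$, with probability tending to one,*

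- *(a) $|\beta_1(u,v)|\le b$, and $|\beta_j(u,v)|\le\epsilon$ for $j\ge3$;*
- *(b) $|\beta_2(u,\mathsf S)|\le\epsilon$, and $\beta_2(\mathsf N,\mathsf N)\ge5L$.*

*Suppose the expectation of $\beta_1(u,v)$, clipped to $[-b,b]$, tends to $\mu(u,v)$. If $\mu(u,v)\le\mu(u,v')+\lambda$ for all $u,v,v'$, then*
$$\mu(\mathsf E,\mathsf S)-\mu(\mathsf W,\mathsf S)\le3\lambda+K\epsilon .$$

*Proof.* The laws of $\beta(u,\mathsf S)$ are tight by (a) and (b). The laws of $\beta(u,v)$ are then tight by (a) and (SP) for $C$, applied to her deviation from $v$ to $\mathsf S$. Pass to a weak limit, in which (a) and (b) hold almost surely. By (SP), a truthful agent of type $(x,y)$ makes $\min(x^T\beta,y)$ stochastically largest and $\max(x^T\beta,y)$ stochastically smallest. These comparisons survive the limit, and we use only them. Put $\eta=K\epsilon/4$.

First let $C$ report $\mathsf S$. Then $\ell_\pm\le2L$ for every $u$, so by reporting $\mathsf U_\pm$, agent $B$ maximizes the expectation of $\ell_\pm$. Moreover, $\ell_\pm$ is within $(1+\kappa)\epsilon$ of $\pm\alpha_\pm\beta_1$. Hence
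$$\mu(\mathsf E,\mathsf S)\le\mu(\mathsf U_+,\mathsf S)+\eta,\qquad \mu(\mathsf U_-,\mathsf S)\le\mu(\mathsf W,\mathsf S)+\eta. \tag{1}$$

Next let $C$ report $\mathsf N$. Both $\ell_+$ and $\ell_-$ are at least $4L$ when $u=\mathsf N$. By (SP) for $B$, we have $\ell_+\ge4L$ when $u=\mathsf U_+$, and $\ell_-\ge4L$ when $u=\mathsf U_-$. Since $|\ell_+-\ell_-|\le2L$, both are at least $2L$ for each $u\in\{\mathsf N,\mathsf U_+,\mathsf U_-\}$.

For these three values of $u$, agent $C$ can therefore force $\ell_\pm\ge2L$ by reporting $\mathsf N$, and $\ell_\pm\le2L$ by reporting $\mathsf S$. By (SP), reporting $\mathsf D_\pm$ gives $\ell_\pm=2L$ almost surely. In that case $\beta_2\le3L$, so among these three reports of $B$, the report $\mathsf N$ maximizes the expectation of $\beta_2$. Also, $\beta_2$ is within $\kappa\epsilon$ of $2L\mp\alpha_\pm\beta_1$. Hence
$$\mu(\mathsf U_+,\mathsf D_-)\le\mu(\mathsf N,\mathsf D_-)+\eta,\qquad \mu(\mathsf N,\mathsf D_+)\le\mu(\mathsf U_-,\mathsf D_+)+\eta. \tag{2}$$

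Now follow the path
$$(\mathsf E,\mathsf S),\ (\mathsf U_+,\mathsf S),\ (\mathsf U_+,\mathsf D_-),\ (\mathsf N,\mathsf D_-),\ (\mathsf N,\mathsf D_+),\ (\mathsf U_-,\mathsf D_+),\ (\mathsf U_-,\mathsf S),\ (\mathsf W,\mathsf S).$$
Each of the four moves of $B$ lowers $\mu$ by at most $\eta$, by (1) and (2). Each of the three moves of $C$ lowers it by at most $\lambda$. ∎

We will apply Lemma 2 with groups in the roles of $B$ and $C$. A *population* is a finite measure $Q$ on types, with total mass $|Q|$. We write $\Pr_Q$ for probability when the reports are drawn independently from $Q/|Q|$. Setting aside two portions of the mass to report $u$ and $v$ defines a randomized two-agent mechanism. It is strategyproof because (SP) extends to groups that share a type.

For a given coordinate $j$, let $R(\le t)$ be the mass that $R$ puts on types $(e_j,y)$ with $y\le t$, and define $R(>t)$ likewise.

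**Lemma 3.** *Let $|R|=|R'|$ and $t\ge t'$. If $R(\le t)+R'(>t')\ge|R|$, then for every population $G$ and every strategyproof mechanism,*
$$\Pr\nolimits_{G+R}[\beta_j>t]\le\Pr\nolimits_{G+R'}[\beta_j>t'].$$
*For an anonymous mechanism, the same holds when $G,R,R'$ are multisets of reports and no sampling takes place.*

*Proof.* By (SP), $\Pr[\beta_j>t]$ does not fall when an agent abandons a report $(e_j,y)$ with $y\le t$, or adopts one with $y>t$. Let $R''$ put mass $R(\le t)$ on $(e_j,t')$ and the rest of $|R|$ on $(e_j,t+1)$. We can couple $R$ with $R''$ so that every change is of one of these two kinds. By hypothesis, we can couple $R''$ with $R'$ in the same way for the threshold $t'$. Therefore
$$\Pr\nolimits_{G+R}[\beta_j>t]\le\Pr\nolimits_{G+R''}[\beta_j>t]\le\Pr\nolimits_{G+R''}[\beta_j>t']\le\Pr\nolimits_{G+R'}[\beta_j>t'].$$
For multisets, use matchings in place of couplings. ∎

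### 3.3 Consistency

**Theorem 3.** *If $X$ is not unimodular, no sequence of strategyproof mechanisms, deterministic or randomized, is consistent.*

Suppose there were such a sequence. A *Gaussian group* on $e_j$ is a positive mass of types with feature $e_j$ and normally distributed labels of variance one. We first show that consistency forces majority rule.

**Lemma 4.** *Let $G$ consist of one Gaussian group on each $e_k$ with $k\ne j$, and let $R$ be any population. If $R(>t)>|R|/2$, then $\Pr_{G+R}[\beta_j>t]\to1$. If $R(\le t)>|R|/2$, then $\Pr_{G+R}[\beta_j>t]\to0$.*

*Proof.* For the first claim, let $R^*$ be a Gaussian group on $e_j$ of mass $|R|$. Choose its mean above $t$, but so close to $t$ that $R^*(\le t)+R(>t)\ge|R|$. Then $G+R^*$ is a Gaussian model, so $\Pr_{G+R^*}[\beta_j>t]\to1$, and Lemma 3 applies. For the second claim, choose the mean slightly below $t$ and exchange the roles of $R$ and $R^*$. ∎

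*Proof of Theorem 3.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set $b=4$, $\lambda=1/30$ and $\gamma=4\lambda\varphi(2)<1/2$. Choose $\epsilon\in(0,1]$ with $K\epsilon<1/15$, and $m$ with $m\Phi(\epsilon)>(m+3)/2$. For $s\in\{0,\frac12,1,\dots,3\}$, let $Q_s(u,v)$ consist of:

- a Gaussian group $A_s$ on $e_1$, with mass $4$ and mean $s$;
- a Gaussian group on $e_2$, with mass $\gamma/2$ and mean $0$;
- a Gaussian group on each $e_j$ with $j\ge3$, with mass $m$ and mean $0$;
- mass $1$ reporting $\mathsf S$;
- a group $B$ of mass $1$ reporting $u$, and a group $C$ of mass $\gamma$ reporting $v$.

Pass to a subsequence along which all the limits $\mu_s(u,v)$ of Lemma 2 exist.

*Conditions (a) and (b).* Apply Lemma 4 to each coordinate $j$, with $R$ equal to everything except the Gaussian groups on the other basis vectors. The following hold with probability tending to one.

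- For $j=1$, we have $4\Phi(1)>(6+\gamma)/2=|R|/2$. So $|\beta_1-s|\le1$.
- For $j\ge3$, the choice of $m$ gives $|\beta_j|\le\epsilon$.
- For $j=2$, we have $|R|=2+3\gamma/2$, so mass $1+\gamma$ is a majority. Such a mass reports $\mathsf S$ when $v=\mathsf S$, and reports $\mathsf N$ when $u=v=\mathsf N$. This gives (b).

*The influence of $C$ is small.* Let $R$ consist of $A_s$ and $C$ reporting $v$, and let $R'$ be the same with $v'$. For $|t-s|\le1$,
$$R(\le t)+R'(>t-\lambda)\ge4+4\lambda\varphi(2)=|R| .$$
By Lemma 3, $\Pr_{Q_s(u,v)}[\beta_1>t]\le\Pr_{Q_s(u,v')}[\beta_1>t-\lambda]$. For other $t$, the left side tends to $0$ or the right side tends to $1$. Integrating over $t$ gives $\mu_s(u,v)\le\mu_s(u,v')+\lambda$. Lemma 2 now yields
$$\mu_s(\mathsf E,\mathsf S)<\mu_s(\mathsf W,\mathsf S)+\tfrac16. \tag{3}$$

*The influence of $B$ is large.* Let $R$ consist of $A_{s+1/2}$ and $B$ reporting $\mathsf W$. Let $R'$ consist of $A_s$ and $B$ reporting $\mathsf E$. For $|t|<b$,
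$$R(\le t)+R'(>t)\ge6-2\varphi(0)>5=|R| .$$
Lemma 3 gives $\mu_{s+1/2}(\mathsf W,\mathsf S)\le\mu_s(\mathsf E,\mathsf S)$. Combining this with (3) six times, we get $\mu_3(\mathsf W,\mathsf S)<\mu_0(\mathsf W,\mathsf S)+1$. But $|\mu_s-s|\le1$, so the left side is at least $2$ and the right side is at most $2$. ∎

The inequality in the proof of Lemma 4 has slack, so $R^*$ may put a little mass on any finite set of further features. For finite $X$, Theorem 3 therefore holds even if consistency is required only for feature distributions with full support.

### 3.4 Approximation

**Theorem 4.** *Suppose $X$ is not unimodular.*

1. *If a deterministic anonymous strategyproof mechanism for $n\ge2$ agents has ratio $\rho$, then $\rho>\lfloor n/d\rfloor/6-1$.*
2. *For every $\rho$ and all sufficiently large $n$, no deterministic strategyproof mechanism has ratio $\rho$.*

Fix an integer $m$ and take $b=m+1$. Let $T$ consist of $\mathsf E,\mathsf W,\mathsf N,\mathsf S$, the types $[\beta_1=k]$ for $k\in[m]$, and the types $[\beta_j=0]$ for $j\ge3$. Put $H=7L\sqrt n$. Call $J\subseteq I$ *small* in $I$ if $(\rho+1)(|J|+1)\le|I|$.

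*Translating* a mechanism by $\tau\in\mathbb R^d$ means replacing each report $(x,y)$ by $(x,y+x^T\tau)$ and subtracting $\tau$ from the output. This preserves strategyproofness, anonymity and the ratio.

**Lemma 5.** *Every deterministic strategyproof mechanism with ratio $\rho$ has a translate with the following property. Fix $j\in[d]$ and $I\subseteq[n]$, and fix reports in $T$, with features other than $e_j$, for the agents outside $I$.*

1. *There is a family $\mathcal W$ of subsets of $I$ such that, whenever all $i\in I$ report types $(e_j,y_i)$ and $|t|\le H$, we have $\beta_j>t$ if and only if $\{i\in I:y_i>t\}\in\mathcal W$.*
2. *If $J$ is small in $I$, then $J\notin\mathcal W$ and $I\setminus J\in\mathcal W$.*
3. *If $J$ is small in $I$, and the agents in $I\setminus J$ report types in $T$ with feature $e_j$, then $\beta_j$ lies between their smallest and largest labels, whatever $J$ reports.*

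*Proof.* Moulin [11] showed that every deterministic strategyproof rule for aggregating real peaks $(y_i)_{i\in I}$ has the form $\max_{J\subseteq I}\min(a_J,\min_{i\in J}y_i)$, with constants $a_J\in[-\infty,\infty]$. Apply this to coordinate $j$ of the original mechanism, with the fixed reports translated by $\tau$. These reports do not depend on $\tau_j$, so neither do the $a_J$. Over all choices of $I$ and of the fixed reports, the number of constants is at most some $c$ independent of $\tau$.

Draw $\tau$ uniformly from $\{3H,6H,\dots,3H(dc+1)\}^d$. By a union bound, for some $\tau$ and every $j$, none of the constants for coordinate $j$ is within $H$ of $\tau_j$. Part 1 follows, with $\mathcal W$ the sets that contain some $J$ with $a_J>\tau_j+H$.

For part 2, suppose $J\in\mathcal W$. Let $J$ report label $H$ and $I\setminus J$ report label $0$. Then $\beta_j\ge H$, so the loss is at least $(|I|-|J|)H^2$. The fit $\beta=0$ has loss at most $(|J|+1)H^2$. Hence $|I|-|J|\le\rho(|J|+1)$, and $J$ is not small. If $I\setminus J\notin\mathcal W$, argue in the same way with label $-H$.

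Part 3 follows from parts 1 and 2 when all of $J$ report $(e_j,H)$, or all report $(e_j,-H)$. By (SP) for groups, any other reports give a value of $\beta_j$ between these two. ∎

Without anonymity, a vote need not have a small swing group. We create one using Friedgut's junta theorem [6], in the following form [12, Section 10.3]. Let $\Omega$ be a finite probability space whose atoms have probability at least $p$. For $f:\Omega^n\to\{0,1\}$, let $\operatorname{Inf}(f)$ be the sum over $i$ of the probability that resampling coordinate $i$ changes $f$. If $\operatorname{Inf}(f)\le c$, then $f$ agrees, except with probability $\delta$, with a Boolean function of at most $k(p,c,\delta)$ coordinates.

*Proof of Theorem 4.* We prove both parts together. We may assume $\rho\ge1$, and we replace each mechanism by the translate from Lemma 5.

For part 1, let $m=\lfloor n/d\rfloor$ and suppose $m\ge6(\rho+1)$. A *unit* is one agent, and no sampling takes place. For part 2, fix an integer $m\ge6(\rho+1)$ and suppose ratio $\rho$ is attained for infinitely many $n$. A *unit* is one unit of mass in a population. Below, "with high probability" means surely in part 1, and with probability tending to one in part 2.

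Place one unit on each of $[\beta_1=1],\dots,[\beta_1=m]$, and $m$ units on each $[\beta_j=0]$ with $j\ge3$. Place $m$ units on feature $e_2$, together with any leftover agents in part 1. Of the units on $e_2$, let $\theta$ report $\mathsf N$ and the rest report $\mathsf S$. Define $g(\theta)=\Pr[\beta_2>0]$. With high probability, a set of at most five units is small in a set of at least $m$ units. In part 2 this remains true with $o(n)$ extra agents.

*Step 1: finding a swing voter.* In part 1, Lemma 5 gives $g(5)=0$, and $g=1$ when everyone on $e_2$ reports $\mathsf N$. So $g(\theta-1)=0$ and $g(\theta)=1$ for some integer $\theta>5$.

In part 2, we allow a set $F$ of agents to be *frozen* at the report $\mathsf N$, sample the others, and write $g_F$ for $g$. By (SP), $g_F$ is nondecreasing. By Lemma 5, $g_F(5)\to0$ and $g_F(m-5)\to1$, uniformly over sets $F$ of bounded size.

Fix $\delta\in(0,1/2)$. We claim that if $4\le\theta\le m-6$ and $g_F(\theta)\ge\delta$, then freezing at most $k=k(d,m,\delta)$ more agents gives a set $F'$ with $g_{F'}(\theta+\frac12)\ge1-\delta$.

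To see this, let $f$ be the indicator of $\beta_2>0$. By (SP), each agent maximizes $f$ by reporting $\mathsf N$ and minimizes it by reporting $\mathsf S$. Call her *pivotal* if these two values differ. Differentiating the product measure gives
$$g_F'(\theta)=\frac1{dm}\sum_{i\notin F}\Pr[i\text{ is pivotal}]\ge\frac{\operatorname{Inf}(f)}{dm}.$$
At some $\theta'\in[\theta,\theta+\frac12]$ we have $g_F'(\theta')\le2$. There, all atoms have probability at least $1/(dm)$. So $f$ agrees with a Boolean function $f_0$ of at most $k$ reports, except with probability $\delta^2/2$. Then $\Pr[f_0=1]\ge\delta/2$ and $\Pr[f=0\mid f_0=1]\le\delta$. Thus some values of these reports make $f=1$ with probability at least $1-\delta$. Freezing them at $\mathsf N$ is at least as good, which proves the claim.

Now take $n$ large, and start from $F=\emptyset$ and $\theta=m-5$, where $g_F(\theta)\ge1-\delta$. While $g_F(\theta-1)>\delta$, apply the claim at $\theta-1$ and lower $\theta$ by $\frac12$. This preserves $g_F(\theta)\ge1-\delta$ and keeps $|F|\le2mk$, so we cannot reach $\theta=5$. We stop at some $\theta>5$ with
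$$g_F(\theta-1)\le\delta,\qquad g_F(\theta)\ge1-\delta .$$
Let $\delta\to0$, taking $n$ large enough each time that $|F|/n\to0$. From here on, Lemma 3 is applied to the unfrozen agents.

*Step 2: conditions (a) and (b).* From the $\theta$ units reporting $\mathsf N$, take four as $B$ and one as $C$. Apply Lemma 5(3) with $J=B\cup C$. With high probability, whatever these groups report, $1\le\beta_1\le m$, $\beta_2\ge0$, and $\beta_j=0$ for $j\ge3$.

By Step 1 and Lemma 5(1), with high probability $\beta_2(\mathsf N,\mathsf N)\ge6L$ and $\beta_2(\mathsf N,\mathsf S)\le0$. By (SP) for $B$, the latter gives $\beta_2(u,\mathsf S)\le0$ for every $u$. So (a) and (b) hold with $\epsilon=0$. Pass to a subsequence along which the limits $\mu(u,v)$ exist; in part 1 the sequence is constant.

*Step 3: the two influences.* Let $R$ consist of the units on $[\beta_1=1],\dots,[\beta_1=m]$ and $C$ reporting $v$. Let $R'$ be the same with $v'$. For $1\le t\le m$, we have $R(\le t)+R'(>t-1)\ge m+1=|R|$. Applying Lemma 3 and integrating as before gives $\mu(u,v)\le\mu(u,v')+1$.

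Finally, let $v=\mathsf S$ and $u\in\{\mathsf E,\mathsf W\}$, so that $m+4$ units have feature $e_1$. Suppose $q$ of these units have labels above $t\in[0,m+1)$. By Lemma 5(1), $\Pr[\beta_1>t]$ depends only on $q$; call it $\psi(q)$. By Lemma 5(2), $\psi(q)\to0$ for $q\le3$ and $\psi(q)\to1$ for $q\ge m+1$. We have $q=m-\lfloor t\rfloor$ when $u=\mathsf W$, and $q=m+4-\lfloor t\rfloor$ when $u=\mathsf E$. Integrating over $t$,
$$\mu(\mathsf E,\mathsf S)-\mu(\mathsf W,\mathsf S)=\lim\Big(\sum_{q=4}^{m+4}\psi(q)-\sum_{q=0}^{m}\psi(q)\Big)=4 .$$
Lemma 2, with $\lambda=1$ and $\epsilon=0$, bounds this difference by $3$, a contradiction. ∎

## 4 Future Work

Several questions remain open.

First, the mechanism of Theorem 2 is not group strategyproof. Take $X=\{e_1,e_2,e_1+e_2\}$ and types $(e_1,0)$, $(e_2,0)$, $(e_1,1)$, $(e_2,1)$. The output is $(0,0)$, but the last two agents obtain $(1,1)$ if both report $(e_1+e_2,2)$. We do not know whether a consistent mechanism on this space can resist all coalitions whose members strictly gain.

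Second, our proof of Theorem 4 gives a linear bound only under anonymity, and we expect the same bound without it.

Third, our impossibility results use all single-peaked preferences. They do not address truthfulness in expectation for one fixed loss.

Finally, it would be interesting to know whether, on a unimodular space whose matroid is connected, every consistent strategyproof mechanism must agree with weighted $L_1$-ERM in large samples.
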